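# An All-or-Half Law for Singularity-Free Sections of Generic Signed-Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much of the attainable task set, or envelope, of a signed-quadratic system with bounded actuator speeds can be served by continuous right inverses that avoid singular states. Let there be $n$ actuators, $m$ task coordinates and redundancy $r=n-m\ge1$. If $q(r+1)\le m$, then for every full-rank allocation matrix, $q$ such right inverses cannot cover any translate of the envelope scaled by more than $1/2$. Every smaller scale is reached without reversing a single actuator. If $q(r+1)>m$ and the columns are in general position, $q$ smooth right inverses cover the whole interior of the envelope. For every matrix with no indispensable column, the least number covering the interior is given by an exact combinatorial formula. For $n<2m$, the barrier at $1/2$ extends to allocators with memory and preview: beyond it, exact tracking of all unit-speed references with bounded actuator rates requires a number of continuous branches that grows linearly with the horizon. Finally, for rational matrices in general position with $r=3$ and $m\ge14$, it is undecidable whether one such right inverse exists on a given, possibly nonconvex, polyhedron.

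## I. Introduction

Control allocation selects actuator states that produce a commanded task [1]. When the actuators saturate, a basic measure of an allocator is the portion of the attainable set that it serves [2]. For propellers, thrust is the signed square of the speed. A stopped rotor therefore has no first-order authority, and the actuation map is singular when too many rotors stop together.

Franchi [3] described this map for $n=m+1$. He showed that the level sets of a logarithmic potential are global singularity-free sections, each confined to one orthant, and left saturation to future work. Franchi and Mizzoni extended the construction to every redundancy [4], and Silano enforces a similar confinement with a barrier function [5]. Under saturation, confinement is expensive, because one orthant generates only a half-scale copy of the envelope [6]. Reversible propellers are installed to obtain the rest [7].

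The existing theory of reversals is local. The limits of a single propeller are derived in [8]. In [9], a reversal of the pseudoinverse is shown to be repairable when the running rotors span the task space. When they do not, and the stopped columns are independent, sign-preserving repairs are excluded. This leaves open how much a different global choice of reversals could gain over a single orthant.

We answer that question for scaled copies of the envelope. With fewer than $2m$ rotors, the gain is zero, whatever the design. We then count the sections needed to do better. Topological obstructions to inverse kinematics [10] and counts of local sections [11]–[13] are established subjects. The obstruction here comes from the interaction of saturation with singularity: the task set is convex, and either constraint alone admits a global section when no actuator is indispensable.

The scope of the results should be kept in mind. The factor $1/2$ bounds the scale of a copy of the envelope, not the volume of an arbitrary served set. The count concerns sections, and we do not design transitions between them.

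The contributions are the following.

1. *The Half-Envelope Barrier:* For every full-rank matrix, $q$ singularity-free sections with $q(r+1)\le m$ reach the same supremal scale, $1/2$, as a single orthant (Theorem 1).
2. *The Exact Number of Sections:* If no actuator is indispensable, the least number of sections covering the interior of the envelope is one plus a packing number of the matrix (Theorem 2). In general position it equals $\lfloor m/(r+1)\rfloor+1$, and any smaller number stops at scale $1/2$ (Theorem 3).
3. *General Allocators:* If the matrix has no two disjoint bases, in particular if $n<2m$, the barrier persists under memory, preview and small tracking errors, unless the number of continuous branches grows with the horizon (Theorem 4).
4. *Arbitrary Task Sets:* For rational matrices in general position with $r=3$ and $m\ge14$, no algorithm decides whether a polyhedral task set admits a singularity-free section (Theorem 5).

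Section II introduces the model. Sections III–VI prove the four contributions in order. Section VII collects the consequences, and Section VIII concludes.

## II. Saturated Signed-Quadratic Actuation Model

This section fixes the model and the two integers that govern it.

**Definition 1 (Actuation Map and Envelope).** Let $A\in\mathbb R^{m\times n}$ have rank $m$ and columns $a_i$, with $r=n-m\ge1$. The kinetic state $v$ ranges over $Q=[-1,1]^n$. The *actuation map* and the *envelope* are
$$f(v)=Ag(v),\quad g(v)=v\odot|v|,\qquad Z=f(Q)=AQ .$$
The map $g$ is a sign-preserving homeomorphism of $Q$. Tasks are measured in the norm whose unit ball is $Z$. Thus
$$\|Ax\|\le\|x\|_\infty,\qquad \|y\|_*=\max_{w\in Z}y\cdot w=\sum_i|a_i\cdot y| . \tag{1}$$

For a set $S$ of actuators, $A_S$ is the corresponding column submatrix. We call $S$ independent, spanning, or a basis when its columns are. The matrix is in *general position* if every $m$ columns are independent.

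**Definition 2 (Blocking Sets and Regular States).** A set of actuators is *blocking* if its complement is not spanning. The *stop set* of $v$ is $\{i:v_i=0\}$. A state is *singular* if its stop set is blocking, and *regular* otherwise.

Since $Df(v)=2A\operatorname{diag}|v|$, the regular states are those where the Jacobian has rank $m$. They form an open set, and $v$ is regular exactly when $g(v)$ is.

**Definition 3 (Charts and Served Scale).** A *chart*, or singularity-free section, is a continuous map $s:E\to Q$ on an arbitrary set $E\subset\mathbb R^m$, with regular values and $f(s(w))=w$. Charts *cover* a set if their domains do. The *served scale* is
$$\rho_q(A)=\sup\{\rho:\ \text{some translate } c+\rho Z \text{ is covered by } q \text{ charts}\}\le1 .$$

**Remark 1 (Physical Interpretation).** The entries of $v$ are rotor speeds divided by their limits, which are absorbed into $A$. Regularity is necessary for bounded rotor accelerations. Indeed, let $s$ be a locally Lipschitz right inverse on an open set. If $y\neq0$ annihilated all running columns at $s(w)$, then $y\cdot(w'-w)=O(\|w'-w\|^2)$ as $w'\to w$, which is false. Hence $s$ is a chart.

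**Definition 4 (Stopping Rank and Packing Number).** The *stopping rank* $\kappa$ is the largest rank of $A_S$ over the non-blocking sets $S$. The *packing number* $\nu$ is the largest number of pairwise disjoint blocking sets whose union is independent.

One always has $\kappa\le\min\{r,m\}$, and $\kappa=m$ exactly when $A$ contains two disjoint bases. In general position, the blocking sets are the sets of at least $r+1$ actuators, so
$$\nu=\lfloor m/(r+1)\rfloor . \tag{2}$$

The next assumption, taken from [3], [4], is used only where stated.

**Assumption 1 (Strict Redundancy).** Some $b\in\ker A$ has no zero entry.

Equivalently, no single actuator is blocking. General position implies Assumption 1.

## III. The Half-Envelope Barrier

We first construct charts on half-scale copies of the envelope, and then show that larger copies cannot be covered.

### A. Sections Confined to an Orthant

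The following parameterization is a standard fact about exponential families. Scalar functions act entrywise.

**Lemma 1 (Parameterization of the Envelope).** For every $\beta\in\mathbb R^n$, the map $y\mapsto A\tanh(A^Ty+\beta)$ is a $C^\infty$ diffeomorphism from $\mathbb R^m$ onto $\operatorname{int}Z$.

*Proof.* The map takes values in $\operatorname{int}Z$. It is the gradient of $F(y)=\sum_i\ln\cosh(a_i\cdot y+\beta_i)$, whose Hessian is positive definite, so it is an injective local diffeomorphism. The difference $F(y)-\|y\|_*$ is bounded. For $\|w\|<1$, the function $F(y)-y\cdot w$ is therefore coercive, and $\nabla F=w$ at its minimizer. ∎

Writing $y(w)$ for the inverse, set $x_\beta(w)=\tanh(A^Ty(w)+\beta)$. This is a smooth right inverse of $A$ on $\operatorname{int}Z$, with values in $(-1,1)^n$.

Call a face of $Q$ *anchored* if the coordinates fixed at $\pm1$ on it form a spanning set. Let $\Sigma_q$ be the union of the polytopes
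$$\operatorname{conv}\big(\tfrac12AF_1\cup\dots\cup\tfrac12AF_q\big)$$
over all anchored faces $F_1,\dots,F_q$, with repetitions allowed. Each $AF_j$ has dimension at most $\kappa$. Hence $\Sigma_q$ is a finite union of polytopes with
$$\dim\Sigma_q\le q(\kappa+1)-1 . \tag{3}$$

**Proposition 1 (Half-Scale Charts).** For every $c\in\Sigma_1$, one chart covers the interior of $c+\frac12Z$. If $c=\frac12A\sigma$ with $\sigma\in\{\pm1\}^n$, the chart can be chosen smooth and confined to the open orthant of sign $\sigma$.

*Proof.* Write $c=\frac12A\xi$ with $\xi$ in an anchored face, and put
$$s(w)=g^{-1}\big(\tfrac12\xi+\tfrac12x_0(2w-2c)\big).$$
Then $f(s(w))=w$. Each coordinate with $\xi_i=\pm1$ keeps the strict sign of $\xi_i$, so $s(w)$ is regular. For $\xi=\sigma$, no coordinate vanishes. ∎

**Remark 2 (Relation to Orthogonal Foliations).** For $\xi=\sigma$, the image of this chart is given by
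$$\sum_i b_i\sigma_i\ln\frac{|v_i|}{\sqrt{1-v_i^2}}=0\qquad\text{for all } b\in\ker A .$$
This is the potential of [3] with a saturation term. The image is orthogonal to the fibers in the metric $\sum_i dv_i^2/(1-v_i^2)$.

### B. Collapse of the Regular States

Rounding a thrust to half its sign moves it by at most $1/2$:
$$\big\|f(v)-\tfrac12A\operatorname{sign}v\big\|\le\big\|g(v)-\tfrac12\operatorname{sign}v\big\|_\infty\le\tfrac12 , \tag{4}$$
where $\operatorname{sign}0=0$. Along a chart, this rounding can be made continuous without leaving $\Sigma_1$.

**Lemma 2 (Sign-Coherent Partition of Unity).** Let $E$ be a subset of a metric space $P$, let $v:E\to Q$ be continuous, and let $\delta>0$. There are an open set $U\supset E$ and a locally finite partition of unity $(\mu_p)_{p\in E}$ on $U$ with the following properties. For $u\in U$, call $p$ *active* if $\mu_p(u)>0$.

1. Every active point is within distance $\delta$ of $u$.
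2. Some active point $p^*$ satisfies $\operatorname{sign}v_i(p)=\operatorname{sign}v_i(p^*)$ for all active $p$ and all $i$ with $v_i(p^*)\ne0$.

*Proof.* For $p\in E$, choose $\delta_p\in(0,\delta]$ such that the nonzero entries of $v(p)$ keep their signs at all points of $E$ within distance $2\delta_p$ of $p$. Let $U$ be the union of the open balls with centers $p$ and radii $\delta_p$. Take a locally finite partition of unity subordinate to these balls. Given $u$, let $p^*$ be an active point of largest radius. Every active point is within $2\delta_{p^*}$ of $p^*$. ∎

**Lemma 3 (Collapse).** Let $P$ be a metric space and let $\pi:P\to\mathbb R^m$ be 1-Lipschitz. For $j=1,\dots,q$, let $v^j:E_j\to Q$ be continuous on $E_j\subset P$, with regular values and $\|f(v^j)-\pi\|\le\eta$. For every $\delta>0$ there are an open set $U\supset\bigcup_jE_j$ and a continuous map $\Psi:U\to\Sigma_q$ with
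$$\|\Psi-\pi\|\le\tfrac12+\eta+\delta .$$

*Proof.* Apply Lemma 2 to $v^j$, and on the resulting set $U_j$ define
$$\xi^j(u)=\sum_p\mu_p(u)\operatorname{sign}v^j(p).$$
By property 2, $\xi^j_i(u)=\pm1$ for every $i$ outside the stop set of $v^j(p^*)$. That state is regular, so $\xi^j(u)$ lies in an anchored face. By (4) and property 1,
$$\|\tfrac12A\xi^j(u)-\pi(u)\|\le\tfrac12+\eta+\delta .$$
Take a partition of unity $(\lambda_j)$ on $U=\bigcup_jU_j$ subordinate to $(U_j)$, and set $\Psi=\frac12\sum_j\lambda_jA\xi^j$. ∎

### C. The Barrier and Its Equality Case

By Brouwer's theorem, a ball cannot be mapped continuously into a set of lower dimension by moving its points uniformly less than its radius. This is the classical argument for Alexandroff widths [14]. We apply it to $k$ tasks at once, as Section V requires.

We use the following cutoffs twice. If open sets $U_1,\dots,U_k$ cover a metric space and $(\lambda_h)$ is a subordinate partition of unity, put $\chi_h=\min\{1,k\lambda_h\}$. Then $\chi_h$ is supported in $U_h$, and at each point some $\chi_h$ equals $1$.

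**Proposition 2 (Covering Obstruction).** Suppose $d=\lfloor m/(\kappa+1)\rfloor\ge1$. Let $K=c+\rho Z$, $0\le\eta<\rho-\frac12$ and $k\ge1$. Suppose that $K^k$ is the union of $kd$ sets, each carrying a continuous map
$$p=(p_1,\dots,p_k)\mapsto(v^1(p),\dots,v^k(p))\in Q^k$$
with $\|f(v^h(p))-p_h\|\le\eta$ for all $h$. Then one of the states $v^h(p)$ is singular.

*Proof.* Suppose all are regular. Choose $\delta>0$ with $\theta=\frac12+\eta+\delta<\rho$, and give $K^k$ the maximum metric.

Divide the sets into $k$ groups of $d$. Apply Lemma 3 to the $h$-th group, using only the $h$-th state of each map and $\pi(p)=p_h$. This gives open sets $U_h$ covering $K^k$ and maps $\Psi_h:U_h\to\Sigma_d$. With the cutoffs above, define
$$\Theta_h(p)=\chi_h(p)\Psi_h(p)+(1-\chi_h(p))\,p_h .$$
The map $\Theta=(\Theta_1,\dots,\Theta_k)$ is continuous on $K^k$ and satisfies $\|\Theta_h(p)-p_h\|\le\theta$. At every $p$, some component of $\Theta(p)$ lies in $\Sigma_d$.

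By (3), $\dim\Sigma_d<m$. Choose $z\notin\Sigma_d$ with $\|z-c\|\le\rho-\theta$. The map
$$p\mapsto\big(z+p_h-\Theta_h(p)\big)_{h=1}^k$$
sends the convex body $K^k$ into itself. At a fixed point, $\Theta_h(p)=z\notin\Sigma_d$ for every $h$, a contradiction. ∎

**Theorem 1 (Half-Envelope Barrier).** Let $A$ be any matrix as in Definition 1.

1. If $q(\kappa+1)\le m$, and in particular if $q(r+1)\le m$, then $\rho_q(A)=\frac12$.
2. If one chart covers $c+\rho Z$ with $0<\rho\le\frac12$, then $\operatorname{dist}(c,\Sigma_1)\le\frac12-\rho$. Hence a center $c$ admits a single chart at every scale below $\frac12$ if and only if $c\in\Sigma_1$.

*Proof.* 1) Proposition 1 gives $\rho_q\ge\frac12$. Since $q\le d$, Proposition 2 with $k=1$ and $\eta=0$ excludes every larger scale.

2) Lemma 3 gives $\Psi:c+\rho Z\to\Sigma_1$ with $\|\Psi(w)-w\|\le\theta=\frac12+\delta$. The map $w\mapsto c+(\rho/\theta)(w-\Psi(w))$ sends $c+\rho Z$ into itself. At a fixed point,
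$$\|\Psi(w)-c\|=(1-\rho/\theta)\,\|w-\Psi(w)\|\le\theta-\rho .$$
Let $\delta\to0$. The last claim follows from Proposition 1, because $\Sigma_1$ is closed. ∎

For example, every scale below $1/2$ can be served about the origin exactly when some kernel vector attains its largest absolute value, which must be positive, on a spanning set of actuators.

**Remark 3 (Simultaneous Stops).** The proof also applies when the anchored faces are replaced by the faces whose free coordinates do not span. Thus, for every $n$, any continuous right inverse $c+\rho Z\to Q$ with $\rho>\frac12$ stops $m$ independent rotors at some task.

## IV. Minimal Atlases of the Whole Envelope

We now determine how many charts cover $\operatorname{int}Z$.

### A. Smoothing of Regular Reversals

A smooth thrust allocation need not have smooth rotor speeds. The next lemma removes this defect at regular states. It is a global counterpart of the local deformation in [9].

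**Lemma 4 (Smoothing).** Let $U\subset\mathbb R^m$ be open, and let $x:U\to(-1,1)^n$ be a $C^\infty$ map with regular values and $Ax(w)=w$. Then $U$ carries a $C^\infty$ chart with values in $(-1,1)^n$.

*Proof.* Fix a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. For $\delta>0$ set
$$\tilde x_i=x_i\,\psi(x_i/\delta)^2,\qquad M=A\operatorname{diag}|\tilde x|\,A^T,\qquad z=M^{-1}(w-A\tilde x),$$
$$s_i=\operatorname{sign}(x_i)\,\psi(x_i/\delta)\sqrt{|x_i|+x_i\,(a_i\cdot z)} .$$
As $\delta\to0$, $\tilde x\to x$ uniformly. By regularity, $M$ tends to a positive definite matrix, so $z\to0$ locally uniformly.

Each point of $U$ therefore has a neighborhood on which all sufficiently small $\delta$ give $M\succ0$, $|a_i\cdot z|<1$ and $|s_i|<1$. A partition of unity yields a smooth positive function $\delta(w)$ for which these conditions hold throughout $U$.

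With this choice, $s_i$ and $|\tilde x_i|$ vanish near every zero of $x_i$ and are smooth elsewhere. Finally, $g(s)_i=\tilde x_i+|\tilde x_i|(a_i\cdot z)$, so $f(s)=A\tilde x+Mz=w$. The values of $s$ are regular by Remark 1. ∎

### B. The Exact Count

**Theorem 2 (Minimal Number of Charts).** Under Assumption 1:

1. The set $\operatorname{int}Z$ is covered by $\nu+1$ charts of class $C^\infty$ with open domains.
2. If $\nu\ge1$, then $\rho_\nu(A)<1$.

Hence the least number of charts covering $\operatorname{int}Z$ is exactly $\nu+1$.

*Proof.* 1) For each dependent set $D$, the range of $A_D^T$ is a proper subspace of $\mathbb R^D$. Choose $\beta$ such that $\beta_D$ lies outside that range for all such $D$. Then $\|A_D^Ty+\beta_D\|_\infty$ is bounded away from zero, uniformly in $y$ and $D$. Hence there is $\gamma>0$ such that
$$I(w)=\{i:|x_{\beta,i}(w)|<\gamma\}$$
is independent for every $w\in\operatorname{int}Z$.

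With $b$ from Assumption 1, define
$$x^j(w)=x_\beta(w)+j\,\varepsilon(w)\,b,\qquad \varepsilon(w)=\varepsilon_0\prod_i\big(1-x_{\beta,i}(w)^2\big),\qquad j=0,\dots,\nu .$$
The product is at most $2(1-\|x_\beta(w)\|_\infty)$. For a small constant $\varepsilon_0>0$, every $x^j$ is thus a smooth right inverse of $A$ with values in $(-1,1)^n$ and $\|x^j-x_\beta\|_\infty<\gamma$.

The stop sets of $x^0(w),\dots,x^\nu(w)$ lie in $I(w)$. They are pairwise disjoint, because $b$ has no zero entry. By the definition of $\nu$, they cannot all be blocking. The open sets $\{w:x^j(w)\text{ is regular}\}$ therefore cover $\operatorname{int}Z$, and Lemma 4 applies to each.

2) Let $C_1,\dots,C_\nu$ be disjoint blocking sets contained in a basis $B$. For $t\in[-1,1]^B$, let $y(t)$ solve $A_B^Ty=t$, and put $H=\max_t\|y(t)\|_*\ge1$. Suppose that charts $s^1,\dots,s^\nu$ cover $\rho Z$, where $1-1/H<\rho<1$. Choose $\delta,R>0$ with
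$$(1-\rho+\delta)H+n/R<1 .$$

Apply Lemma 2 to each chart, restricted to $\rho Z$. The map $X^j=\sum_p\mu_p\,g(s^j(p))$ is defined on a relatively open set $U_j$. It has regular values by property 2, and $\|AX^j(w)-w\|\le\delta$ by property 1. With cutoffs for the cover $(U_j)$, put
$$\bar X^j=\chi_jX^j+(1-\chi_j)x_0 .$$
These are continuous maps $\rho Z\to Q$ with the same error bound. At every task, at least one of them is regular.

Let $w(t)=\rho A\operatorname{sat}(RA^Ty(t))$, where $\operatorname{sat}$ clips to $[-1,1]$, and write $\alpha=A^Ty(t)$. Since $\alpha_i\operatorname{sat}(R\alpha_i)\ge|\alpha_i|-1/R$, every $j$ satisfies
$$\sum_i\big(|\alpha_i|-\alpha_i\bar X_i^j(w(t))\big)\le(1+\delta)\|y(t)\|_*-y(t)\cdot w(t)\le(1-\rho+\delta)H+\frac nR<1 .$$
All summands are nonnegative, and $\alpha_i=t_i$ for $i\in B$. Consequently $t_i\bar X^j_i(w(t))>0$ whenever $t_i=\pm1$.

Set $j(i)=j$ for $i\in C_j$, and $j(i)=1$ for the other $i\in B$. We use the Poincaré–Miranda theorem, as [9] does for a single local section: a continuous map $G:[-1,1]^B\to\mathbb R^B$ with $t_iG_i(t)\ge0$ whenever $t_i=\pm1$ has a zero. Take $G_i(t)=\bar X_i^{j(i)}(w(t))$. At a zero, each $\bar X^j(w(t))$ vanishes on $C_j$. All of them are then singular, a contradiction.

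Finally, $c+\rho Z\subset Z$ implies $\|c\|\le1-\rho$. For $\rho\geq\frac12$ this gives $c+\rho Z\supset(2\rho-1)Z$. Thus $\rho_\nu\le1-1/(2H)$. ∎

### C. The All-or-Half Law

In general position, the two preceding theorems leave no intermediate case.

**Theorem 3 (All-or-Half Law).** If $A$ is in general position, then for every $q\ge1$
$$\rho_q(A)=\begin{cases}1/2,& q(r+1)\le m,\\[2pt] 1,& q(r+1)>m.\end{cases}$$
In the second case, $q$ smooth charts cover all of $\operatorname{int}Z$.

*Proof.* The first case is Theorem 1. In the second, $q\ge\nu+1$ by (2), and Theorem 2 applies. ∎

For one chart, general position can be dropped if the designer may resize the rotors while keeping their layout.

**Corollary 1 (Arbitrary Layouts).** For any $A$ as in Definition 1, the supremum of $\rho_1(AD)$ over positive diagonal matrices $D$ equals $1$ if $A$ contains two disjoint bases, and $1/2$ otherwise.

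*Proof.* Without two disjoint bases, $\kappa<m$ for every $AD$, and Theorem 1 applies. Otherwise, let $B$ be a basis with spanning complement. Take $D_{ii}=1$ on $B$ and $D_{ii}=\varepsilon$ elsewhere. Hold the actuators outside $B$ at a constant nonzero speed, and solve for those in $B$. This is a chart on a translate of $Z_B=A_B[-1,1]^m$. The envelope of $AD$ is contained in $(1+O(\varepsilon))Z_B$. ∎

## V. Allocators with Memory, Preview, and Tracking Error

Practical allocators often have internal state, look ahead, or accept a small error. This section extends the barrier to them.

**Definition 5 (Allocators and Branches).** A *reference* in $K=c+\rho Z$ with horizon $T$ is a 1-Lipschitz path $w:[0,T]\to K$ with $w(0)=c$. An *allocator with rate bound $L$* is any map assigning to each reference a Lipschitz path $v:[0,T]\to Q$ with $\|\dot v\|_\infty\le L$ almost everywhere. Its *error* is the supremum of $\|f(v(t))-w(t)\|$ over all references and times.

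The allocator has *at most $q$ branches* if the references can be divided into $q$ sets on each of which $w\mapsto v(t)$ is continuous for every $t$. The distance between two references is the essential supremum of $\|\dot w-\dot w'\|$.

Causality is not required. Any dynamic or optimization-based scheme whose output depends continuously on the reference has one branch.

**Theorem 4 (Branching or Error).** Suppose that $A$ has no two disjoint bases, as happens whenever $n<2m$, and let $d=\lfloor m/(\kappa+1)\rfloor\ge1$. Let $\frac12<\rho\le1$ and $L^2\ge1/(m(\rho-\frac12))$, and let $k\ge1$ be an integer. Every allocator on $c+\rho Z$ with horizon $3k$, rate bound $L$ and at most $kd$ branches has error at least
$$\frac1{8m^3L^2}.$$

*Proof.* Put $\tau=1/(2mL^2)$, so that $\tau\le\frac12(\rho-\frac12)$. Suppose the error $\eta$ is below the stated bound. Then $\eta<\tau\le\rho-\tau-\frac12$.

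Choose $e_1,\dots,e_m\in Z$ maximizing $|\det(e_1,\dots,e_m)|$. By Cramer's rule, every point of $Z$ has coordinates in $[-1,1]$ in this basis. Hence
$$\|y\|_*\le\sum_j|y\cdot e_j| . \tag{5}$$

Let $K'=c+(\rho-\tau)Z$. For $p\in(K')^k$, define a reference $w_p$ on the successive windows $[3h-3,3h]$ as follows. During the first two time units, it moves at constant velocity to $p_h$. It then moves with velocities $e_1,\dots,e_m$ in turn, each for time $\tau/m$. It rests until the window ends. This reference stays in $K$, has speed at most $1$, and depends continuously on $p$.

Let $v^h(p)$ be the state assigned to $w_p$ at time $3h-1$. The branches divide $(K')^k$ into at most $kd$ sets on which these states are continuous, and $\|f(v^h(p))-p_h\|\le\eta$. By Proposition 2, some $v^h(p)$ is singular.

Choose $y$ with $\|y\|_*=1$ that annihilates the running columns of this state. A rotor stopped at time $3h-1$ has speed at most $Lt$ after a further time $t$. During the next $\tau$ time units, its thrust therefore has total variation at most $\int_0^\tau2L^2t\,dt=L^2\tau^2$. By (1), the same bound holds for $y\cdot f(v)$.

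By (5), the absolute increments of $y\cdot w_p$ over the $m$ short segments sum to at least $\tau/m$. Each differs from the corresponding increment of $y\cdot f(v)$ by at most $2\eta$. Thus
$$\tau/m\le L^2\tau^2+2m\eta .$$
This gives $\eta\ge1/(8m^3L^2)$, a contradiction. ∎

Since a rate bound can always be enlarged, exact tracking with any finite rate bound needs more than $kd$ branches on the horizon $3k$.

**Remark 4 (Sharpness).** For $\rho<\frac12$ and $c=\frac12A\sigma$, Proposition 1 gives a static allocator with zero error and a finite rate bound. The threshold is therefore exact.

The order $L^{-2}$ is also optimal when $K\subset\operatorname{int}Z$. Let $\Lambda$ be the Lipschitz constant of $x_0$ on $K$, and put $\varepsilon=\Lambda^2/L^2$. The static law $v_i=x_{0,i}/\sqrt{\max\{|x_{0,i}|,\varepsilon\}}$ has rate bound $L$ and error at most $\varepsilon/4$. A lower bound of the same order was proved in [9] for $n=m$.

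## VI. Arbitrary Task Sets

The preceding answers concern copies of the envelope. We now show that no computable criterion extends them to all polyhedral task sets.

We use a theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [15]: *no algorithm decides, given a finite simplicial complex $X$ of dimension four, a subcomplex $Y$, and a simplicial map $\varphi:Y\to S^2$, whether $\varphi$ extends continuously to $X$.* The sphere may be taken to be the boundary of a tetrahedron, after composing with a simplicial map of degree one. A related reduction, for robust solvability of equations, appears in [16].

**Theorem 5 (Undecidability with Three Spare Actuators).** Fix a rational matrix $A$ in general position with $r=3$ and $m\ge14$. No algorithm decides whether a given finite union $K\subset\operatorname{int}Z$ of rational simplices is covered by one chart.

*Proof.* Let the columns of $N\in\mathbb Q^{n\times3}$ span $\ker A$. Any three rows of $N$ are independent, because a kernel vector with three zero entries vanishes.

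Partition the actuators into sets $C,D,G$ with $|C|=|D|=4$ and $|G|=m-5\ge9$. The four rows of $N$ indexed by $D$ satisfy a linear relation with nonzero coefficients. Changing signs of columns of $A$ does not affect the problem, so we may assume these coefficients are positive. Then
$$\Delta=\{\lambda\in\mathbb R^3:(N\lambda)_i\le1\text{ for } i\in D\}$$
is a tetrahedron with the origin in its interior. Fix a rational $\varepsilon>0$ with $\varepsilon(1+2\max_{\lambda\in\Delta}\|N\lambda\|_\infty)<\frac12$.

Let $(X,Y,\varphi)$ be given, with $\varphi:Y\to\partial\Delta$. Extend $\varphi$ to a map $z:X\to\Delta$ that is affine on the simplices of the barycentric subdivision and sends the vertices outside $Y$ to $0$. Then $z(u)\in\operatorname{int}\Delta$ for $u\notin Y$.

Placing the vertices of $X$ at distinct rational points of a moment curve gives a piecewise affine embedding $e:X\to[-1,1]^G$, since $|G|\ge9$. Define
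$$x_C(u)=-\varepsilon(Nz(u))_C,\qquad x_D(u)=(1-\varepsilon)\mathbf 1,\qquad x_G(u)=\tfrac12\mathbf 1+\varepsilon e(u).$$
The map $u\mapsto Ax(u)$ is injective, because $e$ is injective and a kernel vector vanishing on $D$ is zero. Its image $K$ is a computable finite union of rational simplices in $\operatorname{int}Z$.

The thrust vectors producing $Ax(u)$ are $x(u)+\varepsilon N\lambda$. By the choice of $\varepsilon$, such a vector lies in $Q$ exactly when $\lambda\in\Delta$. In that case its entries in $D\cup G$ are positive, and its entries in $C$ are $\varepsilon(N(\lambda-z(u)))_C$. It is singular exactly when these four entries vanish, that is, when $\lambda=z(u)$.

Charts on $K$ therefore correspond to continuous maps $\lambda:X\to\Delta$ with $\lambda(u)\ne z(u)$ for all $u$. We show that such a map exists if and only if $\varphi$ extends.

If $\bar\varphi$ is an extension, let $\lambda(u)$ be the point of $\partial\Delta$ on the ray from $0$ opposite to $\bar\varphi(u)$. On $Y$ it differs from $z=\varphi$. Off $Y$ it differs from $z$ because $z$ is interior.

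Conversely, given $\lambda$, the map $z-\lambda$ has no zero on $X$. On $Y$, the homotopy $\varphi-t\lambda$ has no zero for $0\le t<1$, because $t\lambda$ is interior to $\Delta$. After radial projection onto $\partial\Delta$, the map $\varphi$ is homotopic to a map that extends to $X$. By the homotopy extension property, $\varphi$ extends. ∎

## VII. Summary: Sections under Saturation

For a fully actuated platform ($m=6$) in general position, Theorem 3 gives the following values.

| Number of rotors $n$ | 7 | 8 | 9–11 | 12 or more |
|---|---|---|---|---|
| Served scale with one chart | 1/2 | 1/2 | 1/2 | 1 |
| Charts needed to exceed scale 1/2 | 4 | 3 | 2 | 1 |
| Charts sufficient for the whole interior | 4 | 3 | 2 | 1 |

Three consequences hold without general position.

1. *Optimality of Orthant Confinement:* With at most eleven rotors, no pattern of reversals lets one chart serve a larger copy of the envelope than a single orthant does. With eight rotors, two charts do no better.
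2. *Persistence of the Barrier:* On those platforms, an allocator that depends continuously on its reference cannot track exactly beyond that scale with bounded rotor rates.
3. *Role of the Layout:* Resizing the rotors can lift the one-chart barrier exactly when the layout contains two disjoint fully actuated subsystems.

## VIII. Conclusions

Saturation turns singularity avoidance in signed-quadratic systems into a question of dimension. Rounding the regular thrust vectors to their signs moves each task by at most half of the envelope and collapses a chart onto a set of dimension at most $r$. This gives the barrier at one half, which the orthant-confined sections of [3] attain once their potential is adapted to saturation. In general position, translating one thrust allocation along the kernel covers the whole interior with the first number of charts that the barrier allows.

Two questions remain open here. The first is the value of $\rho_q(A)$ for special matrices with $m/(\kappa+1)<q\le\nu$. The second is whether the existence of a chart is decidable for convex polyhedral task sets, which Theorem 5 does not address.
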